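# Viscosity Approximation for Pseudomonotone Variational Inequalities without Solvability: A Denjoy–Wolff Theorem on Visibility Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We propose a viscosity extragradient algorithm for continuous pseudomonotone variational inequalities on finite dimensional Hadamard manifolds, and analyze it without assuming that a solution exists. The algorithm uses projections onto intersections of the feasible set with concentric balls, and a lower curvature bound on each ball. If the problem is solvable, the iterates converge to the viscosity solution. Otherwise, a subsequence selected by the algorithm tends to infinity, and all its cluster points on the ideal boundary are solutions at infinity. On a visibility manifold, an unsolvable problem has exactly one solution at infinity, and this subsequence converges to it. So does the whole sequence if, in addition, the manifold is Gromov hyperbolic or the viscosity mapping is constantly equal to the center of the balls. On every Hadamard manifold without visibility, convergence fails for some convex minimization problem, both for our algorithm and for any method that depends continuously on the field and finds the nearest solution when there is one.

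**Keywords:** variational inequality; pseudomonotone vector field; viscosity method; Hadamard manifold; ideal boundary

## 1. Introduction

Given a closed convex subset $C$ of a Hilbert space and an operator $A$ on $C$, the variational inequality problem (VIP) asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C.\tag{1}$$
Németh [2] carried this problem to a Hadamard manifold $M$, where $C$ is geodesically convex and $A$ is a vector field. Writing $\log_x=\exp_x^{-1}$, one seeks $x\in C$ with
$$\langle Ax,\log_xy\rangle\ge0\quad\forall y\in C.\tag{2}$$
Let $\Omega$ be the set of these points.

An extragradient method for monotone fields on $M$ was given by Ferreira et al. [3] in 2005. Pseudomonotone fields were treated by Tang and Huang [4] with Korpelevich's method, and by Khammahawong et al. [5] with Tseng's method. In 2023, Ma and Wang [1] added a viscosity step governed by a contraction $f$. Their Theorem 1 asserts convergence to a solution, identified in the proof as $q=P_\Omega f(q)$, when $A$ is pseudomonotone and Lipschitz continuous and $\Omega\neq\emptyset$. Yao et al. [6] gave a Halpern-type method for continuous pseudomonotone fields when the curvature is bounded below.

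These results concern solvable problems. When $C$ is unbounded, solvability may fail and is often unknown in advance. For nonexpansive mappings, the corresponding situation is described by theorems of Denjoy–Wolff type: under hyperbolicity assumptions, the orbits or approximating curves of a fixed point free mapping converge to a boundary point [7–9]. Without hyperbolicity, a limiting direction exists when orbits escape at linear speed [10,11], and Hirai and Sakabe [12] obtained results of this kind for gradient descent on Hadamard manifolds. Ryu [13] showed that the direction need not converge in general. For pseudomonotone VIPs in $\mathbb R^m$, recession directions appear in Crouzeix's existence theory [14].

The convergence theorems just cited rest on nonexpansiveness or on a convex objective, and a pseudomonotone field provides neither. We prove that a Denjoy–Wolff theorem nevertheless holds for a viscosity method applied to a continuous pseudomonotone field.

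- On every Hadamard manifold, the iterates converge to $q=P_\Omega f(q)$ if $\Omega\ne\emptyset$. If $\Omega=\emptyset$, certain iterates marked by the algorithm, called *checkpoints*, cluster only at solutions at infinity (Theorem 1).
- On visibility manifolds, the checkpoints always converge in $M\cup M(\infty)$. So does the whole sequence in the Halpern case, and for every contraction if $M$ is Gromov hyperbolic (Theorem 2).
- Visibility is necessary, both for our algorithm and for continuous methods that select the nearest solution (Theorem 3).

The solvable case is close to the work cited above. The main contribution is the removal of the hypothesis $\Omega\neq\emptyset$, together with the exact geometric condition for convergence.

## 2. Preliminaries

Throughout, $M$ is a finite dimensional Hadamard manifold, and convexity is geodesic. Unless another source is given, the geometric facts below can be found in [18].

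The distance is convex, and
$$d^2(x,p)\ge d^2(y,p)-2\langle\log_yx,\log_yp\rangle+d^2(x,y).\tag{3}$$
Equivalently, $\log_y$ is nonexpansive. For $\beta\in[0,1]$,
$$d^2(\exp_z(\beta\log_zu),p)\le(1-\beta)d^2(z,p)+\beta d^2(u,p)-\beta(1-\beta)d^2(z,u).\tag{4}$$
Reshetnyak's quadruple inequality [19] states that
$$d^2(x,y')+d^2(y,x')\le d^2(x,x')+d^2(y,y')+2d(x,y)d(x',y').\tag{5}$$
The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. A point $y\in K$ equals $P_Kw$ if and only if
$$\langle\log_yw,\log_ya\rangle\le0\quad\forall a\in K.\tag{6}$$

Fix $x_0\in M$, and let $B_R$ be the closed ball of radius $R$ about $x_0$. For $R\ge1$, let $\zeta(R)\ge1$ be a constant such that
$$d^2(z,p)\le d^2(y,p)-2\langle\log_yz,\log_yp\rangle+\zeta(R)d^2(y,z)\quad\forall y,z,p\in B_{3R}.\tag{7}$$
By Hessian comparison, $\zeta(R)=1+6\kappa R$ works if the sectional curvature on $B_{3R}$ is at least $-\kappa^2$. Such a $\kappa\ge 0$ exists by compactness.

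Let $M(\infty)$ be the ideal boundary, and give $\overline M=M\cup M(\infty)$ the cone topology, which is compact. Write $V_x\xi$ for the unit vector at $x$ pointing to $\xi\in M(\infty)$. The Busemann function $b_\xi$, normalized by $b_\xi(x_0)=0$, is convex and has gradient $-V_x\xi$.

A sequence $v_j\in M$ converges to $\xi$ exactly when $d(x,v_j)\to\infty$ and $\log_xv_j/d(x,v_j)\to V_x\xi$ for one, and hence every, $x$. In that case $d(\cdot,v_j)-d(x_0,v_j)\to b_\xi$ locally uniformly, and perturbing $v_j$ by $o(d(x_0,v_j))$ does not change the limit. For a closed convex set $C$, let $C(\infty)$ be the set of its limit points in $M(\infty)$. Every ray from a point of $C$ to a point of $C(\infty)$ lies in $C$.

**Definition 1** ([20]). $M$ is a *visibility manifold* if, for every $x\in M$ and $\varepsilon>0$, there is $r$ such that each geodesic segment at distance at least $r$ from $x$ subtends an angle at most $\varepsilon$ at $x$.

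We use the following three facts.

**(G1)** *If $M$ is a visibility manifold, then $b_\xi$ is unbounded on every ray from $x_0$.*

This is clear for the ray $c_\xi$ to $\xi$. For another ray $c$, all segments $[c(t),c_\xi(s)]$ meet a fixed ball $B_r$, so $b_\xi(c(t))\ge t-2r$.

**(G2)** *If $M$ is not a visibility manifold, there are $\xi_0\ne\xi_1$ with $\langle V_x\xi_0,V_x\xi_1\rangle\ge1/2$ for all $x\in M$.*

Indeed, some two distinct boundary points are not joined by a geodesic [18, II.9.32], so their Tits distance is finite [18, II.9.21]. They are therefore joined by a path that is continuous for the angular metric $\sup_x\angle_x(\cdot,\cdot)$. Take two distinct nearby points of this path.

**(G3)** *If $M$ is Gromov hyperbolic, it is a visibility manifold, and for some $\Delta\ge0$,*
$$d(x,y)+d(u,v)\le\max\{d(x,u)+d(y,v),\ d(x,v)+d(y,u)\}+\Delta.\tag{8}$$
*Moreover, $\angle_z(x,y)\to0$ uniformly as $t=\frac12(d(z,x)+d(z,y)-d(x,y))\to\infty$.*

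See [18, III.H.1]. The last statement follows from (3), because the points at distance $t$ from $z$ on $[z,x]$ and $[z,y]$ are a bounded distance apart. Every Hadamard manifold with curvature at most a negative constant is Gromov hyperbolic.

**Definition 2.** A field $A$ on $C$ is *monotone* if $\langle Ax,\log_xy\rangle+\langle Ay,\log_yx\rangle\le0$ for all $x,y\in C$. It is *pseudomonotone* if $\langle Ax,\log_xy\rangle\ge0$ implies $\langle Ay,\log_yx\rangle\le0$ for all $x,y\in C$.

For a pseudomonotone field, each solution $p$ of the VIP on a convex set $K\subset C$ satisfies
$$\langle Ay,\log_yp\rangle\le0\quad\forall y\in K.\tag{9}$$
This inequality also makes sense for boundary points.

**Definition 3.** The set of *solutions at infinity* of VIP (2) is
$$\Omega_\infty=\{\xi\in C(\infty):\ \langle Ay,V_y\xi\rangle\le0\ \ \forall y\in C\}.$$

In the next two lemmas, $C$ is nonempty, closed and convex, and $A$ is continuous and pseudomonotone on $C$. For $R>d(x_0,C)$, put $C_R=C\cap B_R$, and let $\Omega_R$ be the solution set of the VIP on $C_R$. The VIP for a continuous field on a nonempty compact convex set is solvable [2], so $\Omega_R\neq\emptyset$.

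Clearly $\Omega\cap B_R\subset\Omega_R$. Conversely, a point of $\Omega_R$ in the interior of $B_R$ belongs to $\Omega$, since (2) need only be tested on initial parts of segments.

**Lemma 1.** *The sets $\Omega$ and $\Omega_R$ are closed and convex.*

For monotone fields, convexity of the solution set is studied in [22].

**Proof.** It suffices to treat $\Omega$, and closedness is clear. Let $p,q\in\Omega$, $t\in(0,1)$, $v=\exp_p(t\log_pq)$ and $y\in C$. For $\varepsilon\ge0$, let $v_\varepsilon$ be the unique minimizer on $M$ of
$$(1-t)d^2(\cdot,p)+t\,d^2(\cdot,q)+\varepsilon\, d^2(\cdot,y).$$
Applying $P_C$ does not increase this function, so $v_\varepsilon\in C$. Also $v_\varepsilon\to v_0=v$ as $\varepsilon\to0$. The optimality condition is
$$(1-t)\log_{v_\varepsilon}p+t\log_{v_\varepsilon}q+\varepsilon\log_{v_\varepsilon}y=0.$$
Together with (9), it gives $\langle Av_\varepsilon,\log_{v_\varepsilon}y\rangle\ge0$ for $\varepsilon>0$. Letting $\varepsilon\to0$ shows that $v\in\Omega$. □

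**Lemma 2.** *Suppose that $\Omega=\emptyset$ and $R>d(x_0,C)$. Then $\Omega_R$ is a single point $p_R$, and $d(x_0,p_R)=R$. There is $t_R>0$ such that*
$$\langle Ap_R,\log_{p_R}y\rangle\ge\frac{t_R}{R}\langle\log_{p_R}x_0,\log_{p_R}y\rangle\quad\forall y\in C.\tag{10}$$
*Furthermore,*
$$d^2(p_R,p_S)\le S^2-R^2\quad\text{for }S\ge R.\tag{11}$$

**Proof.** Let $p\in\Omega_R$. Since $p\notin\Omega$, we have $d(x_0,p)=R$.

Let $\Gamma$ be the cone of initial velocities of $C^1$ curves in $C$ starting at $p$. It contains $\log_py$ for each $y\in C$. It is convex, because the midpoint curve of two such curves has the average of their initial velocities.

If $v\in\Gamma$ and $\langle\log_px_0,v\rangle>0$, the corresponding curve initially stays in $C_R$, so $\langle Ap,v\rangle\ge0$. Hence the convex cone
$$\{(\langle Ap,v\rangle,-\langle\log_px_0,v\rangle):v\in\Gamma\}\subset\mathbb R^2$$
misses the open negative quadrant. By separation, there are $a,b\ge0$, not both zero, with $a\langle Ap,v\rangle\ge b\langle\log_px_0,v\rangle$ on $\Gamma$. If $b=0$, then $p\in\Omega$. If $a=0$, then $p=P_Cx_0$, contrary to $R>d(x_0,C)$. Thus $a,b>0$, and (10) holds at $p$.

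Now let $p'\in\Omega_S$ with $S\ge R$. By (9), $\langle Ap,\log_pp'\rangle\le0$, so (10) gives $\langle\log_px_0,\log_pp'\rangle\le0$. By (3), $S^2\ge R^2+d^2(p,p')$. This is (11), and the case $S=R$ gives uniqueness. □

## 3. Main Results

We work under three assumptions.

**(C1)** $C$ is a nonempty closed convex subset of $M$.

**(C2)** $A$ is a continuous pseudomonotone vector field on $C$.

**(C3)** $f:M\to M$ is Lipschitz with constant $\rho<1$.

The algorithm combines Moudafi's viscosity step [15] with Tseng's step [16], written with an error vector as in Solodov and Svaiter [17]. It runs in stages on truncated feasible sets. A stage ends when the iterates have remained nearly stationary while receiving a total viscosity weight of at least one.

---

**Algorithm 1: Viscosity extragradient algorithm with checkpoints**

**Initialization:** Choose $x_0\in M$, $x_1\in C$, $\gamma>0$ and $\theta\in(0,1)$. Choose $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $R_1=d(x_0,x_1)+1$. Set the iteration index $n$, the stage index $k$ and the marker $i$ equal to $1$.

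**Iterative Steps:** During stage $k$, put $K=C_{R_k}$ and $\varepsilon_k=1/(kR_k^2\zeta(R_k))$.

**Step 1.** For $\lambda=\gamma,\gamma\theta,\gamma\theta^2,\dots$ compute
$$w=\exp_{x_n}(-\lambda Ax_n),\qquad y=P_Kw,\qquad e=\log_yx_n-\log_yw-\lambda Ay,\tag{12}$$
until
$$2\zeta(R_k)\|e\|^2\le d^2(x_n,y).\tag{13}$$
For the accepted trial, put $y_n=y$ and $z_n=\exp_ye$. Let $r_n$ be the largest value of $d(x_n,y)$ among the trials.

**Step 2.** Put $\beta_n=\min\{\alpha_n,\varepsilon_k\}$ if $r_n\le\varepsilon_k$, and $\beta_n=0$ otherwise. Compute
$$z_n'=\exp_{z_n}\big(\beta_n\log_{z_n}f(z_n)\big),\qquad x_{n+1}=P_Kz'_n.\tag{14}$$

**Step 3.** If $\beta_n=0$, or if one of $y_n,z_n,x_{n+1}$ is farther than $\varepsilon_k$ from $x_i$, set $i:=n+1$.

Otherwise, if $\beta_i+\dots+\beta_n\ge1$, end the stage as follows. Record the **checkpoint** $u_k=x_i$. Put $R_{k+1}=R_k+1$ if $d(x_0,u_k)>R_k-1$, and $R_{k+1}=R_k$ if not. Set $k:=k+1$ and $i:=n+1$.

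In all cases, increase $n$ by one and return to Step 1.

---

Define
$$E(z,p)=d^2(z,p)+d^2(z,f(z))-d^2(f(z),p).$$
There is a constant $c_1$, depending only on $d(x_0,f(x_0))$, such that $B_{3R}\cup f(B_{3R})$ has diameter at most $c_1R$ for every $R\ge1$.

**Lemma 3.** *Consider iterations with a fixed radius $R$, and let $K=C_R$.*

*(i) The search (13) terminates, $z_n\in B_{3R}$, and $d(x_n,z_n)\le2d(x_n,y_n)$.*

*(ii) If $x_n\to v$ and $d(x_n,y_n)\to0$ along a subsequence, then $v\in\Omega_R$.*

*(iii) If $p\in K$ and $\langle Ay_n,\log_{y_n}p\rangle\le0$, then $d(z_n,p)\le d(x_n,p)$ and*
$$d^2(x_{n+1},p)\le d^2(x_n,p)-\tfrac12d^2(x_n,y_n)-\beta_nE(z_n,p)+c_1^2R^2\beta_n^2.\tag{15}$$

**Proof.** Consider a trial (12) at a point $x\in K$. We have $d(x,y)\le\lambda\|Ax\|$ and, uniformly on $K$,
$$e=\lambda\big(D(\log_y)_xAx-Ay\big)+O(\lambda^2).$$
The norm of the bracket is continuous in $(x,y)\in K\times K$ and vanishes on the diagonal. Thus $\|e\|=o(\lambda)$ uniformly as $\lambda\to0$. By (6),
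$$\lambda\langle Ay,\log_ya\rangle\ge\langle\log_yx-e,\log_ya\rangle\quad\forall a\in K.\tag{16}$$
Consequently, if along a sequence of trials
$$x\to v\quad\text{and}\quad(d(x,y)+\|e\|)/\lambda\to0,\tag{17}$$
then $v\in\Omega_R$. The second condition in (17) holds for any sequence of rejected trials with $\lambda\to0$.

(i) If all trials at $x$ were rejected, then $x\in\Omega_R$ by (17). But then $y=x$ and $e=0$, so the first trial is accepted. Hence the search terminates. The other claims follow from $\|e\|\le d(x_n,y_n)\le2R$.

(ii) After passing to a subsequence, the accepted steps $\lambda_n$ are either bounded away from zero or tend to zero. In the first case, (17) holds for the accepted trials. In the second, it holds for the rejected trials $\lambda_n/\theta$.

(iii) By (16), $\langle e,\log_{y_n}p\rangle\ge\langle\log_{y_n}x_n,\log_{y_n}p\rangle$. Using (7), (3) and (13), we obtain
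$$d^2(z_n,p)\le d^2(x_n,p)-d^2(x_n,y_n)+\zeta(R)\|e\|^2\le d^2(x_n,p)-\tfrac12d^2(x_n,y_n).$$
By (4) and nonexpansiveness of $P_K$,
$$d^2(x_{n+1},p)\le d^2(z_n,p)-\beta_nE(z_n,p)+\beta_n^2d^2(z_n,f(z_n)).$$
These two estimates give (15). □

**Lemma 4.** *Every stage ends. If the radius is eventually equal to $R$, then $x_n$ converges to the unique fixed point $q_R$ of $P_{\Omega_R}f$.*

**Proof.** By Lemma 1, $P_{\Omega_R}f$ is a well defined contraction. Write $q=q_R$. For $v\in\Omega_R$, (3) and (6) give $d^2(f(q),v)\ge d^2(f(q),q)+d^2(q,v)$. Inserting this in (5), applied with $(x,y,x',y')=(q,v,f(q),f(v))$, yields
$$E(v,q)\ge2(1-\rho)d^2(v,q)\quad\forall v\in\Omega_R.\tag{18}$$

*Step 1. If the radius is eventually $R$ and $\sum\beta_n=\infty$, then $x_n,y_n,z_n\to q$.*

Put $a_n=d^2(x_n,q)$ and fix $\eta>0$. By (9), inequality (15) applies to $p=q$ for large $n$. We claim that, for some $c>0$ and all large $n$,
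$$a_n\ge\eta\ \Longrightarrow\ a_{n+1}\le a_n-c\beta_n.$$
Otherwise there are $n_j\to\infty$ with $a_{n_j}\ge\eta$ and $a_{n_j+1}>a_{n_j}-\beta_{n_j}/j$. Then (15) forces
$$\beta_{n_j}>0,\qquad d(x_{n_j},y_{n_j})\to0,\qquad\limsup_j E(z_{n_j},q)\le0.$$
By Lemma 3, a cluster point $v$ of $x_{n_j}$ lies in $\Omega_R$. It satisfies $d^2(v,q)\ge\eta$ and $E(v,q)\le0$, contrary to (18). This proves the claim.

Since $\sum\beta_n=\infty$, we have $a_n<\eta$ infinitely often. Also $a_{n+1}\le a_n+O(\beta_n)$ and $\beta_n\to0$, so the claim gives $\limsup a_n\le\eta$. Hence $x_n\to q$. Now (15) gives $d(x_n,y_n)\to0$, and so $y_n,z_n\to q$.

*Step 2. Every stage ends.*

Suppose that stage $k$, with radius $R$, never ends. We have $r_n\le\bar r(x_n)$, where
$$\bar r(x)=\max_{0\le\lambda\le\gamma}d\big(x,P_K\exp_x(-\lambda Ax)\big)$$
is continuous on $K$ and vanishes on $\Omega_R$.

If $\sum\beta_n<\infty$, summing (15) with $p=q$ gives $d(x_n,y_n)\to0$. All cluster points of $x_n$ then lie in $\Omega_R$, so $r_n\to0$. Thus $\beta_n=\alpha_n$ for large $n$, which is a contradiction.

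So $\sum\beta_n=\infty$, and Step 1 applies. For large $n$ we have $\beta_n>0$, and $x_n,y_n,z_n$ lie within $\varepsilon_k/2$ of $q$. The marker therefore moves only finitely often, and the sum in Step 3 of the algorithm reaches $1$. This ends the stage, again a contradiction.

Each stage contributes at least $1$ to $\sum\beta_n$. The second assertion of the lemma now follows from Step 1. □

A small residual at a distant point says little, because multiplying $A$ by a rapidly decaying positive function preserves pseudomonotonicity. The next estimate overcomes this difficulty, since its constant does not depend on $A$.

**Lemma 5.** *There is a constant $c_2$, depending only on $c_1$, with the following property. Let $p\in C_{R_k}$ satisfy $\langle Ay,\log_yp\rangle\le0$ for all $y\in C_{R_k}$ with $d(y,u_k)\le\varepsilon_k$. Then*
$$d^2(u_k,p)+d^2(u_k,f(u_k))\le d^2(f(u_k),p)+c_2/k.\tag{19}$$
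*In particular,*
$$(1-\rho)\,d(u_k,p)\le d(f(p),p)+\sqrt{c_2}.\tag{20}$$

**Proof.** Let $i,\dots,n$ be the indices in the sum that ends stage $k$, and put $R=R_k$. Inequality (15) applies to $p$ at each of them. The points $z_i,\dots,z_n,x_{n+1}$ lie within $\varepsilon_k$ of $x_i=u_k$. Hence
$$|E(z_j,p)-E(u_k,p)|\le8c_1R\varepsilon_k,\qquad d^2(x_i,p)-d^2(x_{n+1},p)\le2c_1R\varepsilon_k.$$
Sum (15) over these indices, use $\beta_j\le\varepsilon_k$, and divide by $\sum_{j=i}^n\beta_j\ge1$. The result is
$$E(u_k,p)\le(10c_1R+c_1^2R^2)\varepsilon_k\le(10c_1+c_1^2)/k,$$
which is (19). Inequality (20) follows from $d(f(u_k),p)\le\rho\, d(u_k,p)+d(f(p),p)$. □

**Theorem 1.** *Assume (C1)–(C3), and run Algorithm 1.*

*(i) If $\Omega\ne\emptyset$, then $R_k$ is eventually constant, and $x_n$ converges to the unique point $q$ with $q=P_\Omega f(q)$.*

*(ii) If $\Omega=\emptyset$, then $R_k\to\infty$ and $d(x_0,u_k)\to\infty$. Every cluster point of $u_k$ in $\overline M$ belongs to $\Omega_\infty$, which is therefore nonempty.*

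*(iii) If $\Omega=\emptyset$ and $f\equiv x_0$, then $u_k$ has the same cluster points in $\overline M$ as the curve $p_R$ for $R\to\infty$.*

**Proof.** *Step 1. If $R_k$ is eventually equal to $R$, then $\Omega\neq\emptyset$ and $x_n\to q$.*

By Lemma 4, $x_n\to q_R$. Since $d(x_0,u_k)\le R-1$ for large $k$, the point $q_R$ is interior to $B_R$. Hence $q_R\in\Omega$. As $\Omega\cap B_R\subset\Omega_R$, it is a local minimizer of the convex function $d(f(q_R),\cdot)$ on the convex set $\Omega$. Thus $q_R$ is the fixed point of the contraction $P_\Omega f$.

*Step 2. If $R_k\to\infty$, then $\Omega=\emptyset$.*

By (9), a point $p\in\Omega$ would satisfy the hypothesis of Lemma 5 for all large $k$. By (20), the checkpoints would be bounded, and the radius would stop growing.

Steps 1 and 2 prove (i). From now on $\Omega=\emptyset$, so $R_k\to\infty$.

*Step 3. Proof of (ii).* We first show that
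$$d(x_0,x_n)\to\infty\quad\text{along the indices with }\beta_n>0.\tag{21}$$
Suppose that a subsequence of these iterates converges to $v\in C$. The first trial point $P_K\exp_{x_n}(-\gamma Ax_n)$ is within $\varepsilon_k$ of $x_n$. It is eventually interior to $B_{R_k}$, and then equals $P_C\exp_{x_n}(-\gamma Ax_n)$. In the limit, $v=P_C\exp_v(-\gamma Av)$, so $v\in\Omega$ by (6). This contradiction proves (21). In particular, $d(x_0,u_k)\to\infty$.

Let $u_k\to\xi\in C(\infty)$ along a subsequence, and suppose that $\langle Ap,V_p\xi\rangle>0$ for some $p\in C$. For large $k$ in the subsequence, $p\in C_{R_k}$, and $\langle Ap,\log_py\rangle>0$ whenever $d(y,u_k)\le\varepsilon_k$. By pseudomonotonicity, Lemma 5 applies to $p$. Then (20) bounds the subsequence, which is impossible. Hence $\xi\in\Omega_\infty$.

*Step 4. Proof of (iii).* Put $s_k=\min\{R_k,\,d(x_0,u_k)+\varepsilon_k\}$, so that $s_k\to\infty$. For large $k$, (9) shows that Lemma 5 applies to $p_{s_k}$. Since $f\equiv x_0$,
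$$d^2(u_k,p_{s_k})\le s_k^2-d^2(x_0,u_k)+c_2/k\le2R_k\varepsilon_k+c_2/k\to0.$$
Thus each cluster point of $u_k$ is a cluster point of the curve.

Conversely, $s_k\in(R_k-1,R_k]$ whenever the radius is increased after stage $k$. Every large $S$ is therefore within $2$ of some $s_k$. For this $k$, (11) gives $d(p_S,p_{s_k})=O(\sqrt S)=o(S)$, which proves the opposite inclusion. □

**Theorem 2.** *Assume (C1)–(C3). Let $M$ be a visibility manifold, and let $\Omega=\emptyset$.*

*(i) The set $\Omega_\infty$ is a single point $\xi$, and $u_k\to\xi$.*

*(ii) If $f\equiv x_0$, or if $M$ is Gromov hyperbolic, then the whole sequence $x_n$ converges to $\xi$.*

**Proof.** *Step 1. Proof of (i).* Let $\xi\in\Omega_\infty$. Apply (10) to a point on the ray from $p_R$ to $\xi$. This gives $\langle\log_{p_R}x_0,V_{p_R}\xi\rangle\le0$, so by (3) the ray stays at distance at least $R$ from $x_0$. Visibility gives $\angle_{x_0}(p_R,\xi)\to0$, that is, $p_R\to\xi$.

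This holds for every $\xi\in\Omega_\infty$, so $\Omega_\infty$ has at most one point. Theorem 1(ii) completes the proof of (i).

For (ii), put
$$h_R(x)=R-d(x,p_R).$$
This function is concave and $1$-Lipschitz, $h_R(x_0)=0$, and $h_R\to-b_\xi$ locally uniformly. We call the iterations performed with radius $R$ *phase $R$*.

*Step 2. At the first iterate of phase $R+1$, we have $h_{R+1}\ge R-O(\sqrt R)$.*

This iterate is within $\varepsilon_k\le1$ of a checkpoint $u=u_k$ with $R_k=R$ and $d(x_0,u)>R-1$. By (9), inequality (19) holds with $p=p_R$. We claim that
$$d(f(u),p_R)\le d(f(u),u)+O(1).\tag{22}$$
This is immediate if $f\equiv x_0$. In the hyperbolic case, (8) gives
$$d(f(u),p_R)+d(u,x_0)\le\max\{d(f(u),u)+R,\ d(f(u),x_0)+d(u,p_R)\}+\Delta.$$
If the second entry is the larger one, then
$$d(f(u),p_R)\le d(u,p_R)-(1-\rho)(R-1)+O(1),$$
which contradicts (19) for large $R$. So the first entry is the larger one, and (22) follows.

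Now (19) and (22) give $d^2(u,p_R)=O(R)$, while (11) gives $d^2(p_R,p_{R+1})\le2R+1$. This proves Step 2.

*Step 3. Fix $H>0$. In every sufficiently late phase $R$, $h_R(x_n)\ge H$ implies $h_R(x_{n+1})\ge H$.*

Suppose that this fails along a sequence of iterations with $R\to\infty$. By Lemma 3(iii) and nonexpansiveness of $P_K$,
$$h_R(z_n')\le h_R(x_{n+1})<H\le h_R(x_n)\le h_R(z_n).\tag{23}$$
In particular $\beta_n>0$. Thus $d(x_n,z_n)\le2\varepsilon_k$, and (21) gives $d(x_0,z_n)\to\infty$. Also $d(z_n,z_n')\le c_1R\varepsilon_k\to0$, so $h_R(z_n)\to H$.

*Case 1: $f\equiv x_0$.* Here $z_n'\in[x_0,z_n]$. By concavity and (23), $h_R$ is nondecreasing from $x_0$ to $z_n'$, so $0\le h_R\le H$ on $[x_0,z_n']$. A subsequence of these segments converges to a ray on which $-H\le b_\xi\le0$. This contradicts (G1).

*Case 2: $M$ is Gromov hyperbolic.* We have
$$d(z_n,x_0)+d(z_n,p_R)-R=d(z_n,x_0)-h_R(z_n)\to\infty.$$
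By (G3), the angle $\omega_n=\angle_{z_n}(x_0,p_R)$ tends to zero. Since $\log_{z_n}$ is nonexpansive,
$$\|\log_{z_n}f(z_n)-\log_{z_n}x_0\|\le\rho\, d(z_n,x_0)+d(f(x_0),x_0).$$
Therefore
$$I_n:=\langle\log_{z_n}f(z_n),\log_{z_n}p_R\rangle\ge\big[(\cos\omega_n-\rho)d(z_n,x_0)-d(f(x_0),x_0)\big]\,d(z_n,p_R)\to\infty.$$
For large $R$, both $z_n$ and $z_n'$ lie in $B_{3R}$. By (7) and the definition of $\varepsilon_k$,
$$d^2(z_n',p_R)-d^2(z_n,p_R)\le\beta_n\big(-2I_n+\zeta(R)\beta_nc_1^2R^2\big)\le\beta_n(-2I_n+c_1^2)<0.$$
This contradicts (23).

*Step 4. Conclusion.* Let $R=R(n)$ be the radius at iteration $n$. By Steps 2 and 3, $h_R(x_n)\to\infty$. Every $x\in[x_n,p_R]$ satisfies $d(x_0,x)\ge h_R(x)\ge h_R(x_n)$. Thus $d(x_0,x_n)\to\infty$, and visibility gives $\angle_{x_0}(x_n,p_R)\to0$. Since $p_R\to\xi$, we conclude that $x_n\to\xi$. □

The next theorem shows that visibility cannot be weakened. Its construction uses nested convex sets, in the spirit of the Euclidean counterexamples in [13,23].

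**Theorem 3.** *Suppose that $M$ is not a visibility manifold. Let $C=M$, let $x_0\in M$ be arbitrary, and let $f\equiv x_0$. There is a family $\mathcal A$ of bounded fields, each the gradient of a convex $C^1$ function, with the following properties.*

*(i) For some $A\in\mathcal A$, the checkpoints of every run of Algorithm 1 have two distinct cluster points in $M(\infty)$.*

*(ii) Let $\Phi_n:\mathcal A\to M$, $n\ge1$, be continuous for the uniform norm on fields. Suppose that $\Phi_n(A)\to P_\Omega x_0$ for each $A\in\mathcal A$ with $\Omega\ne\emptyset$. Then, for some $A\in\mathcal A$, the sequence $\Phi_n(A)$ has two distinct cluster points in $M(\infty)$.*

*If the curvature of $M$ is bounded below, the fields in $\mathcal A$ have a common Lipschitz constant.*

**Proof.** Take $\xi_0,\xi_1$ from (G2). For $j\ge0$, put $\xi_j=\xi_{j\bmod2}$, $b_j=b_{\xi_j}$ and $T_j=4^{j+1}$. Let $\sigma_j$ be the unit speed ray from $x_0$ to $\xi_j$. By (G2),
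$$b_j(\sigma_j(t))=-t,\qquad b_l(\sigma_j(t))\le-t/2\quad\text{for all }j,l\text{ and }t\ge0.\tag{24}$$
Let $\varphi(s)=\int_0^s\min\{1,\max\{0,t\}\}\,dt$. Let $\mathcal A$ consist of the gradients of the functions
$$g=\sum_{j\ge0}a_j\,\varphi(b_j+T_j),\qquad0\le a_j\le8^{-j-1}.$$
The series converges locally uniformly in $C^1$, so $g$ is convex and
$$\operatorname{grad}g(x)=-\sum_ja_j\varphi'(b_j(x)+T_j)V_x\xi_j.$$
If the curvature is at least $-\kappa^2$, then Busemann functions are $C^2$ with Hessian of norm at most $\kappa$ [21]. In that case these fields are $(1+\kappa)$-Lipschitz.

If all $a_j$ are positive, then at each point some coefficient in the last sum is positive. By (G2) the gradient never vanishes, so $\Omega=\emptyset$.

Let $g_l$ be the partial sum over $j\le l$. In both parts, we choose positive coefficients successively. After choosing $a_l$, we impose positive upper bounds on all later coefficients. Each coefficient is subject to finitely many bounds, so the construction can be completed.

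(i) By (24), the terms with $j<l$ vanish at $\sigma_l(T_l-1)$. This point is the unique minimizer of $b_l$ on $B_{T_l-1}$. Since $\varphi$ is strictly increasing on $(0,\infty)$, it is also the unique minimizer of $g_l$ on that ball.

By compactness, if the later coefficients are small enough, every minimizer of $g$ on the ball is within distance $1$ of this point. For the resulting field, $d(p_{T_l-1},\sigma_l(T_l-1))\le1$ for every $l$. Thus $\xi_0$ and $\xi_1$ are cluster points of $p_R$, and Theorem 1(iii) applies.

(ii) For $A_l=\operatorname{grad}g_l\in\mathcal A$, the solution set is
$$\operatorname{argmin}g_l=\bigcap_{j\le l}\{b_j\le-T_j\}.$$
Indeed, the intersection contains $\sigma_l(T_l)$ by (24). This is also its nearest point to $x_0$, because $b_l\ge-d(x_0,\cdot)$.

Choose $n_l$, larger than all earlier choices, with $d(\Phi_{n_l}(A_l),\sigma_l(T_l))<1$. The final field $A$ satisfies $\sup\|A-A_l\|\le\sum_{j>l}a_j$. By continuity of $\Phi_{n_l}$, sufficiently small later coefficients ensure that $d(\Phi_{n_l}(A),\sigma_l(T_l))<1$. Doing this for every $l$ makes $\xi_0$ and $\xi_1$ cluster points of $\Phi_n(A)$. □

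Theorems 1–3 give the following characterization.

**Corollary 1.** *For a finite dimensional Hadamard manifold $M$, the following are equivalent.*

*(a) $M$ is a visibility manifold.*

*(b) For all data satisfying (C1)–(C3), the checkpoints of Algorithm 1 converge in $\overline M$.*

*(c) For all data satisfying (C1) and (C2), the whole sequence of Algorithm 1 with $f\equiv x_0$ converges in $\overline M$.*

**Remark 1.**

1. Theorem 1(i) gives, for Algorithm 1, the conclusion of [1, Theorem 1], with the same conditions on $f$ and $\alpha_n$ and without Lipschitz continuity. No result of [1] is used in the proof.
2. If the curvature is at most a negative constant, the whole sequence converges to a point of $\Omega\cup\Omega_\infty$ under (C1)–(C3) alone. No global lower curvature bound is needed.
3. Algorithm 1 differs from the algorithm of [1]. It projects onto $C\cap B_R$ and needs the constants $\zeta(R)$. It uses no half-spaces, which need not be convex when the curvature is not constant.

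## 4. Application to Constrained Convex Minimization Problem

Let $g:M\to\mathbb R$ be convex and $C^1$, and consider the minimization of $g$ over $C$. The field $A=\operatorname{grad}g$ is monotone, and $\Omega=\operatorname{argmin}_Cg$. A point $\xi\in C(\infty)$ lies in $\Omega_\infty$ exactly when $g$ is nonincreasing along every ray in $C$ that ends at $\xi$. On a visibility manifold, the checkpoints therefore converge to a minimizer if there is one, and otherwise to the unique such $\xi$.

On other manifolds, convergence survives when the slope of $g$ is bounded away from zero. We prove this for all monotone fields. It is a counterpart for constrained VIPs of the linear escape results in [10–12]; in particular, the duality formula for unconstrained smooth convex minimization appears in [12]. Put
$$\tau(x)=\sup_{y\in C\setminus\{x\}}\frac{-\langle Ax,\log_xy\rangle}{d(x,y)},\qquad m=\inf_{x\in C}\tau(x),\qquad s(\xi)=\inf_{y\in C}\big(-\langle Ay,V_y\xi\rangle\big).$$

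**Theorem 4.** *Assume (C1). Let $A$ be continuous and monotone on $C$, and let $\Omega=\emptyset$. Then $m=\max_{\xi\in C(\infty)}s(\xi)$. If $m>0$, the maximizer is unique, and the checkpoints of Algorithm 1 with $f\equiv x_0$ converge to it.*

**Proof.** For $x\in C$ and $\xi\in C(\infty)$, we have $s(\xi)\le-\langle Ax,V_x\xi\rangle\le\tau(x)$. Hence $s(\xi)\le m$.

By (10), $m\le\tau(p_R)\le t_R$. For $y\in C$, monotonicity, (10) and nonexpansiveness of $\log_{p_R}$ give
$$-\langle Ay,\log_yp_R\rangle\ge\langle Ap_R,\log_{p_R}y\rangle\ge t_R\big(R-d(x_0,y)\big).$$
Divide by $d(y,p_R)$ and let $R\to\infty$. We obtain $\limsup t_R\le\tau(y)$ for every $y$, so $t_R\to m$. The same inequality shows that $s(\xi)\ge m$ for each cluster point $\xi$ of $p_R$. This proves the formula.

Now let $m>0$ and $s(\xi)=m$. By (10),
$$m\le-\langle Ap_R,V_{p_R}\xi\rangle\le-t_R\cos\angle_{p_R}(x_0,\xi).$$
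The angles at $x_0$ and $p_R$ of the triangle with third vertex $\xi$ sum to at most $\pi$. Thus
$$\angle_{x_0}(p_R,\xi)\le\arccos(m/t_R)\to0.$$
So $p_R\to\xi$, which proves uniqueness. Theorem 1(iii) gives $u_k\to\xi$. □

By Theorem 3(i), the assumption $m>0$ cannot be dropped from the convergence statement on any manifold without visibility. Such manifolds include Euclidean spaces of dimension at least two, and the positive definite matrices of order at least two with the affine invariant metric.

## 5. An Example

**Example 1.** Let $M=\{(s,t):t>0\}$ carry the hyperbolic metric $(ds^2+dt^2)/t^2$. Let $x_0=(0,1)$, let $f$ be any contraction, and put
$$A=a(s,t)\,\partial_s,$$
where $a$ is any positive continuous function. Since $\partial_s$ is a Killing field, its inner product with the velocity of a geodesic is constant. Hence
$$\langle\partial_s,\log_xy\rangle+\langle\partial_s,\log_yx\rangle=0,$$
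and $A$ is pseudomonotone. In general it is neither monotone nor locally Lipschitz.

For $C=\{s\ge0\}$, the solution set is the geodesic $\{s=0\}$. By Theorem 1(i), $x_n$ converges to $q=P_\Omega f(q)$.

For $C=M$, there is no solution, because $A$ has no zero. The ball $B_R$ is the Euclidean disc with center $(0,\cosh R)$ and radius $\sinh R$. The field is an inward normal at its leftmost point, so
$$p_R=(-\sinh R,\cosh R).$$
The boundary point $\infty$ belongs to $\Omega_\infty$, since $A$ is orthogonal to all vertical geodesics. By Theorem 2, the whole sequence converges to this point. For $a\equiv1$ we have $m=\inf\|A\|=0$, so this convergence is not covered by Theorem 4.

## 6. Conclusions

We have analyzed a viscosity extragradient algorithm for continuous pseudomonotone variational inequalities without assuming solvability. Its checkpoints converge in $\overline M$ for all such problems exactly when $M$ is a visibility manifold. On these manifolds the whole sequence converges when $f\equiv x_0$, and on Gromov hyperbolic manifolds it converges for every contraction. We have not determined whether the whole sequence converges for every contraction on the remaining visibility manifolds, and we give no bound on the length of a stage.
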